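# Disturbance Amplification in Strings of Bidirectional Inviscid Cruise-Controlled Vehicles: Attenuation Laws and Absence of a Uniform Linear Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies how a disturbance of the leader's speed propagates in the bidirectional inviscid Adaptive Cruise Control (ACC) model of Karafyllis, Theodosis and Papageorgiou. The $n$ vehicles start at equilibrium, spaced at the interaction distance, and the gain obeys a slope condition met by the published design. It is shown that the disturbance reaches the last vehicle if and only if the leader lags behind its nominal position at some time. Two-sided estimates of the first-to-last amplification factor are obtained for all admissible disturbances of finite duration, and for zero-mean periodic disturbances with a small product of amplitude and lag. For these disturbances and the published potential, the factor has exact order $n^{-3}$ if the lag persists or recurs, and $n^{-5}$ if it is made up for good. A small product of amplitude and lag also guarantees that no speed deviation is amplified. Small amplitude alone does not: for the published potential, some disturbances of size $n^{-3/7}$ are amplified inside the string by a factor of order at least $n^{3/14}$.

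## 1. Introduction

A basic requirement for an ACC system is that a change in the speed of one vehicle should not grow as it is passed to the vehicles behind it. This property, called string stability [11], is often quantified by amplification factors. For linear bidirectional strings, the growth of disturbances with the number of vehicles has been studied in detail, see for instance [4], [5]. Impossibility results for controllers that use only relative measurements are given in [3].

Less is known for nonlinear bidirectional strings. Contraction conditions for $L^\infty$ string stability were obtained in [8]. Further sufficient conditions were given in [7] and applied to a controller that measures the speeds of neighbouring vehicles. The inviscid ACC model of [6] is of a different kind. Each vehicle uses two spacings and its own speed, the equilibria form a continuum, and the stiffness of the coupling ranges from zero to infinity. Its amplification factors were examined in [6, Section 5] by simulation only. The simulations suggested string stability, and the factors of the last vehicle were reported to be zero for strings of 20 and 25 vehicles.

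This paper asks whether a disturbance can really be absorbed by finitely many vehicles and, if not, what determines how much of it arrives. We use the initial state of those simulations and one extra slope condition, which holds for the design in [6]. The *lag* is the distance by which the leader trails its nominal position. We prove the following:

- Every disturbance that produces a positive lag reaches the last vehicle, with a quantitative lower bound (Theorem 2.1).
- If amplitude times maximal lag is small, the speed factors are at most 1 and are non-increasing along the string (Theorem 2.2).
- For finite-duration disturbances of any admissible size, and zero-mean periodic ones obeying that smallness condition, the first-to-last factor has two-sided bounds in terms of the potential near the interaction distance (Theorem 2.3).
- If the potential has positive second derivative in the interaction range, no bound on the speed factors holds uniformly in the length of the string, even for arbitrarily small disturbances (Theorem 3.1).

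We know of no earlier rigorous estimates of these factors. The proofs borrow two ideas. The order relation of Lemma 5.2 is of the type introduced by Baesens and MacKay [1] for overdamped chains. Theorem 3.1 uses dispersive focusing, the classical cause of maximum-norm instability of difference schemes [2]. A related effect, hyper-exponential decay of breathers in damped Hertzian chains, was described in [10].

Sections 2 and 3 state the results on attenuation and on amplification. Section 4 contains examples, Section 5 the proofs, and Section 6 the questions that remain open.

**Notation.**

* $|x|$ and $|x|_1$ are the Euclidean and $\ell^1$ norms, and $x_+=\max(x,0)$.
* $\|\cdot\|_\infty$ is the essential supremum over $t\ge0$.
* $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for large $n$.
* Constants denoted by $C$ or $c$ are positive, may change from line to line, and never depend on $n$.

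## 2. The Inviscid ACC Model with a Disturbed Leader

### 2.1. Description of the model

Model (5.1) of [6] is

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=F_i-(\mu+g(F_i))(v_i-v^*),\qquad i=2,\dots,n, \tag{2.1}$$

where $v_1=v^*+d$, $F_i=V'(s_i)-V'(s_{i+1})$ for $i<n$, $F_n=V'(s_n)$, and

$$g(x)=\frac{v_{\max}f(x)}{v^*(v_{\max}-v^*)}-\frac{x}{v^*}.$$

Here $\mu>0$, $0<v^*<v_{\max}$ and $\lambda>L>0$. The potential $V\in C^2((L,\infty))$ is convex, tends to $+\infty$ at $L$, has $V'<0$ on $(L,\lambda)$, and vanishes on $[\lambda,\infty)$. The function $f\in C^1(\mathbb R)$ satisfies

$$f(x)\ge x_+,\qquad 0\le f'(x)\le1. \tag{2.2}$$

The bound $f'\le1$ is our only addition to the standing assumptions of [6]. It holds for the function $f$ used in the simulations there, where the potential is

$$V(s)=\frac{(\lambda-s)_+^3}{s-L}. \tag{2.3}$$

As in those simulations, **the initial state is $s_i(0)=\lambda$, $v_i(0)=v^*$**. A disturbance $d$ is *admissible* if it is measurable, is not a.e. zero, and takes values in $[-v^*,v_{\max}-v^*]$. The solution then exists for all $t\ge0$ (Lemma 5.1). The amplification factors are

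$$\gamma_{i,n}=\frac{\|v_i-v^*\|_\infty}{\|d\|_\infty},\qquad \delta_{i,n}=\frac{\|V'(s_i)\|_\infty}{\|d\|_\infty}.$$

Put $\ell=\lambda-L$ and $\omega=\mu+g(0)$. We define the force at compression $u$, the lag and the maximal lag by

$$P(u)=-V'(\lambda-u),\qquad D(t)=-\int_0^t d(\tau)\,d\tau,\qquad D^*=\sup_{t\ge0}D(t)\in[0,\infty],$$

with $P(u)=+\infty$ for $u\ge\ell$. Notice that $P$ is non-decreasing and $P(0)=P'(0)=0$.

### 2.2. Attenuation estimates

The first result covers all disturbances.

**Theorem 2.1:** *Let $d$ be admissible. If $D^*=0$, then all $\gamma_{i,n}$ and $\delta_{i,n}$ vanish. If $D^*>0$, then there is $c>0$, depending on $d$ and the controller, such that*

$$\delta_{n,n}\ge\mu\gamma_{n,n}\ge \frac cn\,P\Big(\frac{c}{n^2}\Big)>0\quad\text{for all }n\ge2. \tag{2.4}$$

The second gives a condition for string stability.

**Theorem 2.2:** *There is $c_0>0$, depending only on the controller, such that for every $n\ge2$ and every admissible $d$ with*

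$$\|d\|_\infty\min(D^*,n\lambda)\le c_0 \tag{2.5}$$

*we have $\gamma_{n,n}\le\dots\le\gamma_{2,n}\le1$ and*

$$\mu\|v_n-v^*\|_\infty\le\|V'(s_n)\|_\infty\le\min_{1\le m<n}\frac{P(D^*/m)}{n-m}. \tag{2.6}$$

The third gives the attenuation law. Cases (a)(i) and (b) need no smallness.

**Theorem 2.3:** *Let $d$ be admissible.*

*(a) Suppose that either*

*(i) $d(t)=0$ for all large $t$, and $A:=\lim_{t\to\infty}D(t)>0$; or*

*(ii) $d$ is periodic with zero mean, $A:=D^*>0$, and $A\|d\|_\infty\le c_0$.*

*Then for every $\theta\in(0,1)$, both $X_n=\omega\|v_n-v^*\|_\infty$ and $X_n=\|V'(s_n)\|_\infty$ satisfy, as $n\to\infty$,*

$$\frac{1-\theta-o(1)}{n}\,P\Big(\frac{\theta A}{n}\Big)\le X_n\le\frac{1+o(1)}{(1-\theta)n}\,P\Big(\frac{A}{\theta n}\Big). \tag{2.7}$$

*(b) If $d(t)=0$ for all large $t$ and $\lim_{t\to\infty}D(t)\le0$, then there is $C$ such that*

$$\mu\gamma_{n,n}\le\delta_{n,n}\le\frac Cn\,P\Big(\frac C{n^2}\Big)\quad\text{for all large }n. \tag{2.8}$$

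**Remarks: (i)** Apart from the $o(1)$ terms, the disturbance enters (2.7) only through the length $A$.

**(ii)** Estimate (2.8) shows that (2.4) cannot be improved, except for the constants.

## 3. Worst-Case Amplification

In Theorem 2.3 the disturbance is fixed while the string grows. String stability requires a bound that is uniform in both.

**Theorem 3.1:** *(a) Suppose that $V''>0$ on $(L,\lambda)$. For every $M>0$ there is $C_M$ such that, for all large $n$, some admissible $d$ with $\|d\|_\infty\le C_M/n$ gives $\max_i\gamma_{i,n}\ge M$.*

*(b) Let $V$ be given by (2.3). There is $c>0$ such that, for all large $n$, some admissible $d$ satisfies*

$$\|d\|_\infty\le2n^{-3/7},\qquad \max_{2\le i\le n}\|v_i-v^*\|_\infty\ge c\,n^{-3/14}.$$

**Remarks: (i)** By Theorem 2.2, no disturbance with $\|d\|_\infty\le c_0/(n\lambda)$ is amplified. Part (a) shows that $1/n$ is the exact order of this threshold.

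**(ii)** For the potential (2.3), suppose that $\|v_i-v^*\|_\infty\le\kappa(\|d\|_\infty)$ for all $i,n,d$, with $\kappa$ non-decreasing. Part (b) forces $\kappa(r)\ge c\sqrt r$ for small $r$.

**(iii)** The cause is the collision barrier. A slightly slow leader compresses a long string until its front is stiff enough to carry waves, and these waves can be focused on one vehicle.

## 4. Illustrative Examples

**Example 1:** (The potential of [6].) For (2.3) we have $P(u)\sim3u^2/\ell$ as $u\to0^+$. In case (a) of Theorem 2.3, the choice $\theta=2/3$ gives

$$\frac49-o(1)\le\frac{\omega\ell\,n^3}{A^2}\,\|v_n-v^*\|_\infty\le\frac{81}4+o(1).$$

Disturbances of finite duration are thus classified completely:

| Behaviour of the leader | $\gamma_{n,n}$ and $\delta_{n,n}$ |
|---|---|
| never lags | $0$ |
| lags, and makes up the lag | $\asymp n^{-5}$ |
| ends with a positive lag | $\asymp n^{-3}$ |

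**Example 2:** (Sinusoids.) Let $V$ be given by (2.3) and $d=\alpha\sin(\bar\omega t)$. If $\alpha>0$, all factors vanish. If $\alpha<0$, as in [6], then $D^*=2|\alpha|/\bar\omega$ and $\gamma_{n,n}\ge cn^{-5}$. If also $2\alpha^2\le c_0\bar\omega$, then $\gamma_{n,n}\asymp n^{-3}$. We do not claim this last condition for the parameters of [6].

The zeros reported in [6] are therefore not exact. The finite simulation horizon is a likely explanation. Indeed, let $Y_i$ be the largest displacement from nominal position of the vehicles $i,\dots,n$ during $[0,T]$. By (5.4) below, $Y_i\le TP(2Y_{i-1})/\mu$. Together with Lemma 5.1, this gives $Y_i\le C\exp(-c2^i)$ for fixed $T$.

**Example 3:** (Flat potentials.) Suppose that $P(u)=\exp(-(\ell/u)^\beta)$ for small $u>0$, where $\beta>0$. In case (a) of Theorem 2.3, letting $\theta\to1$ gives

$$\ln\gamma_{n,n}\sim-(\ell n/A)^\beta .$$

For these disturbances, reshaping $V$ near $\lambda$ thus yields exponential or faster attenuation.

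## 5. Proofs of Main Results

Define

$$q_i=v^*-v_i,\quad y_i=\int_0^tq_i,\quad u_i=\lambda-s_i=y_{i-1}-y_i,\quad p_i=P(u_i),\quad E_i=p_i-p_{i+1},$$

with $u_{n+1}=p_{n+1}=0$. The vectors $q,y,E$ have components $2,\dots,n$. Then $y_1=D$, and (2.1) becomes

$$\ddot y_i=\Gamma(E_i,\dot y_i),\qquad \Gamma(E,q)=E-k(E)q,\qquad k(E)=\mu+g(-E). \tag{5.1}$$

By (2.2), $k$ is globally Lipschitz and $k(E)\ge\mu+E_+/v^*$. The speed equation can also be written as

$$\dot v_i=\Big(\mu+\frac{v_{\max}f(F_i)}{v^*(v_{\max}-v^*)}\Big)(v^*-v_i)+\frac{F_iv_i}{v^*}. \tag{5.2}$$

The right-hand side is positive at $v_i=0$ and negative at $v_i=v_{\max}$, so speeds remain in $[0,v_{\max}]$. For $v=v^*-q$ in this interval,

$$\Gamma_E=f'(-E)\frac{v_{\max}-v}{v_{\max}-v^*}+(1-f'(-E))\frac v{v^*}\in[0,G],\qquad G:=\frac{v_{\max}}{\min(v^*,v_{\max}-v^*)}. \tag{5.3}$$

Since $k\ge\mu$ and $q_i(0)=0$,

$$|q_i(t)|\le\mu^{-1}\max_{[0,t]}|E_i|,\qquad q_i(t)\le\mu^{-1}\max_{[0,t]}p_i,\qquad q_n\ge0. \tag{5.4}$$

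We often use the fact that the vehicles $j,\dots,n$ form a string of the same type, led by vehicle $j$. We begin with five lemmas.

**Lemma 5.1:** *For each $T>0$ there is $C_T$, independent of $n$ and $d$, such that the solution exists on $[0,T]$ and satisfies $p_i\le C_T$ and $|q_i|\le C_T^{\,i}/(i-1)!$ there.*

**Proof:** Let $\sigma_i=s_i-L$, and consider times $t\le T$ in the interval of existence.

**Claim:** *For each $r\in(0,\ell)$ there is $r'\in(0,r/4]$ with the following property. If $\sigma_i+\dots+\sigma_j\le r'$ at time $t$, then $j<n$ and $\sigma_i+\dots+\sigma_{j+1}\le r$ at some time $t'\le t$.*

Let $t'$ be the last time in $[0,t]$ at which $\sigma_{j+1}\le r/2$. Put $t'=0$ if there is none or if $j=n$. On $(t',t)$ we have $F_j\le P(\ell-r/2)-p_j$, so (5.2) gives $\dot v_j\le C-p_jv_j/v^*$. Hence $\int_{t'}^tp_jv_j\le C_1$, where $C_1$ depends only on $r$, $T$ and the controller.

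Since $\frac d{dt}V(s_j)\le p_jv_j$, we get $V(s_j)\ge V(L+r')-C_1$ on $[t',t]$. For small $r'$ this forces $p_j\ge4C_1/r$ there, and so $\int_{t'}^tv_j\le r/4$. The derivative of $\sigma_i+\dots+\sigma_j$ is at least $-v_j$, so this sum is at most $r/2$ at time $t'$. As $\sigma_i(0)=\ell$, we must have $t'>0$, and the Claim follows.

Fix $N$ with $N\ell-v_{\max}T>\ell$. Any $N$ consecutive $\sigma_i$ have sum greater than $\ell$ on $[0,T]$. Applying the Claim $N-1$ times therefore gives a positive lower bound for every $\sigma_i$, independent of $n$ and $d$. This proves existence and bounds $p_i$ and $P'$ on the range of the solution.

Finally, let $m_i(t)=\max_{l\ge i}\sup_{[0,t]}|q_l|$. By (5.4), $m_i(t)\le C\int_0^tm_{i-1}$. Since $m_1\le v_{\max}$, iteration completes the proof. ◁

Write $\phi\succeq0$ at a given time if $\phi\ge0$ and $\phi+2\dot\phi/\mu\ge0$. Put $K=\mu^2/(10G)$ and fix $u_0\in(0,\ell)$ with $P'\le K$ on $(-\infty,u_0]$. Gap $i$ is called *soft* when $u_i\le u_0$. Let

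$$\tilde P(u)=P(\min(u,u_0)),\qquad \bar k=\max_{|E|\le P(u_0)}k(E).$$

**Lemma 5.2:** *(a) Let finitely many functions $\phi_i$ with locally Lipschitz derivatives satisfy*

$$\ddot\phi_i+\kappa_i\dot\phi_i+c_i\phi_i\ge\sum_l a_{il}\phi_l\quad\text{a.e.},$$

*with locally bounded measurable coefficients $\kappa_i\ge\mu$, $c_i\le\mu^2/4$, $a_{il}\ge0$. If all $\phi_i\succeq0$ initially, this remains true.*

*(b) Let $2\le j\le m\le n$, and let the gaps $j+1,\dots,n$ of a solution $y$ of (5.1) be soft on a time interval. Suppose that on this interval $z_{j-1}\le y_{j-1}$, $z_{m+1}\le y_{m+1}$ and*

$$\ddot z_i\le\Gamma\big(\tilde P(z_{i-1}-z_i)-\tilde P(z_i-z_{i+1}),\dot z_i\big),\qquad j\le i\le m, \tag{5.5}$$

*where everything involving $z_{n+1}$ is omitted. If $y_i\succeq z_i$ for $j\le i\le m$ initially, this remains true.*

**Proof:** (a) With $b=\mu/2$ and $\psi_i=\phi_i+\dot\phi_i/b$, we have

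$$\dot\phi_i=b(\psi_i-\phi_i),\qquad \dot\psi_i\ge-(\kappa_i-b)\psi_i+\Big(\kappa_i-b-\frac{c_i}b\Big)\phi_i+\frac1b\sum_la_{il}\phi_l .$$

All off-diagonal coefficients are non-negative, so the non-negative orthant is invariant.

(b) By (5.3) and $P\ge\tilde P$, the solution $y$ satisfies the reverse of (5.5). Thus $\phi=y-z$ satisfies

$$\ddot\phi_i+\kappa_i\dot\phi_i\ge\alpha_i\big(a_i(\phi_{i-1}-\phi_i)+a_{i+1}(\phi_{i+1}-\phi_i)\big).$$

Here $\kappa_i$ is a value of $k$, $\alpha_i\in[0,G]$ is a difference quotient of $\Gamma(\cdot,q_i)$, and $a_i\in[0,K]$ is one of $\tilde P$. Apply (a). ◁

**Lemma 5.3:** *(a) Let $j\ge2$, and let a solution of (5.1) start with $q=0$ and $y_j\ge\dots\ge y_n\ge0$. As long as the gaps $j+1,\dots,n$ are soft, $y_j\succeq\dots\succeq y_n\succeq0$.*

*(b) For the initial state of Section 2, let $|d|\le\epsilon$ and $D\le A\le\infty$. As long as all gaps are soft, the following hold for $2\le i\le n$ and $1\le m<n$:*

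$$|q_i|\le\epsilon,\qquad |E_i|\le(\mu+\bar k)\epsilon, \tag{5.6}$$

$$y_i\le A,\qquad u_i\le\frac A{i-1},\qquad p_n\le\frac{P(A/m)}{n-m}. \tag{5.7}$$

**Proof:** (a) Subtracting consecutive equations in (5.1) gives, for $i\ge3$,

$$\ddot u_i+k(E_i)\dot u_i=\alpha_i(p_{i-1}-2p_i+p_{i+1}),\qquad \alpha_i\in[0,G]. \tag{5.8}$$

For a soft gap, $p_i=a_iu_i$ with $a_i\in[0,K]$. Since $p_{i\pm1}\ge0$, Lemma 5.2(a) gives $u_i\succeq0$. Also $y_n\succeq0$, because $q_n\ge0$.

(b) Differentiating (5.1) gives

$$\ddot q_i+k(E_i)\dot q_i=\Gamma_E\big(P'(u_i)(q_{i-1}-q_i)+P'(u_{i+1})(q_{i+1}-q_i)\big),$$

without the last term when $i=n$. Hence $\epsilon\pm q_i\succeq0$. This gives $|q_i|\le\epsilon$ and $|\dot q_i|\le\mu\epsilon$, and (5.6) follows.

For (5.7), assume $A<\infty$. Put $y_{n+1}=y_n$ and $\phi_i=A-y_i-(i-1)u_i$ for $2\le i\le n+1$. Then

$$\phi_2=A-D\ge0,\qquad \phi_{i+1}-\phi_i=(i-1)(u_i-u_{i+1}).$$

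By (5.3), $\ddot y_i+\omega\dot y_i=\Gamma(E_i,q_i)-\Gamma(0,q_i)=b_i(u_i-u_{i+1})$ with $b_i\in[0,GK]$. Consequently

$$\ddot\phi_i+\omega\dot\phi_i=\frac{i-1}{i-2}b_{i-1}(\phi_{i-1}-\phi_i)+\frac{i-2}{i-1}b_i(\phi_{i+1}-\phi_i),\qquad3\le i\le n,$$

$$\ddot\phi_{n+1}+\omega\dot\phi_{n+1}=\frac{b_n}{n-1}(\phi_n-\phi_{n+1}).$$

The coefficients in each equation add up to at most $\frac52GK=\mu^2/4$. Thus all $\phi_i\ge0$. With part (a), this gives the first two estimates in (5.7).

For the third, choose constants $\bar u_i\in[0,u_0]$ with

$$P(\bar u_i)=\tilde P(A/m)\frac{n+1-i}{n-m},\qquad m+1\le i\le n+1.$$

This sequence is affine in $i$ and dominates $p_i$ at both ends. By (5.8), Lemma 5.2(a) applies to $\bar u_i-u_i$ for $m+2\le i\le n$. Hence $p_n\le P(\bar u_n)$. ◁

**Lemma 5.4:** *Let the gaps $j+1,\dots,n$ of a solution of (5.1) always be soft. Suppose that $y_i\succeq0$ at time $t_0$ for $i>j$, and that $y_j\ge B>0$ on $[t_0,\infty)$. Let $\theta\in(0,1)$, $\theta B/n\le u_0$, $e=P(\theta B/n)/n$ and $\nu=e/k(e)$. Then*

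$$y_n(t_0+2/\mu+B/\nu)\ge(1-\theta)B.$$

**Proof:** Choose $\bar u_i\in[0,\theta B/n]$ with $P(\bar u_i)=(n+1-i)e$. The functions

$$z_i=\nu(t-t_0-2/\mu)-\sum_{l=j+1}^i\bar u_l \tag{5.9}$$

satisfy (5.5) with equality for $i>j$, and $z_i\preceq0$ at $t_0$. Lemma 5.2(b) applies until $z_j=B$, and at that time $z_n\ge(1-\theta)B$. ◁

Let $\Pi(u)=V(\lambda-u)$, so that $\Pi'=P$. As in [6], the energy $H=\frac12|q|^2+\sum_i\Pi(u_i)$ satisfies

$$\dot H=p_2q_1-\sum_ik(E_i)q_i^2. \tag{5.10}$$

Put $\Delta_i=(\omega-k(E_i))q_i$, so that $\dot q_i+\omega q_i=E_i+\Delta_i$.

**Lemma 5.5:** *For each $h>0$ there is $C_h$ such that every solution of (5.1) with $H(t_0)\le h$ and $q_1=0$ on $[t_0,\infty)$ satisfies*

$$\int_{t_0}^\infty\big(|q|^2+|E|^2+|\Delta|_1\big)dt\le C_hH(t_0).$$

**Proof:** By (5.10), $H$ is non-increasing and $\mu\int|q|^2\le H(t_0)$. Thus the $u_i$ stay away from $\ell$, so $k(E_i)$ and $P'$ are bounded in terms of $h$. Summation by parts gives

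$$\frac d{dt}\sum_i E_iq_i=|E|^2-\sum_i k(E_i)E_iq_i-\sum_i P'(u_i)(q_{i-1}-q_i)^2\ge\tfrac12|E|^2-C|q|^2.$$

Since $P(u)^2\le2\Pi(u)\max_{x\le u}P'(x)$, we have $|\sum E_iq_i|\le CH$. Integration bounds $\int|E|^2$. Finally, $|\Delta|_1\le C|E||q|$. ◁

**Proof of Theorem 2.1:** If $D^*=0$, then $y_i\equiv0$, $i\ge2$, is the solution. Let $D(t_*)>0$. The first inequality in (2.4) follows from (5.4).

If $u_2\le u_*$ on $[0,t_*]$, then (5.4) gives $D(t_*)\le u_*+t_*P(u_*)/\mu$. So there is $u_*\in(0,u_0]$, independent of $n$, which $u_2$ exceeds at some time. Let $J$ be the *largest* index such that $u_J$ exceeds $u_*$ at some time. The gaps $J+1,\dots,n$ are always soft. By Lemma 5.3(a), the function $\phi=y_J-y_n$ satisfies $\phi\succeq0$ and $u_{J+1}\le\phi$. Moreover, $u_J\ge u_*/2$ on an interval $I$ of length $\tau=u_*/(2v_{\max})$.

Put

$$p_*=\tfrac12P(u_*/2),\qquad c_1=\frac{p_*}{k(p_*)}\int_0^\tau\big(1-\exp(-k(p_*)t)\big)dt,\qquad h=\Pi(u_0).$$

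Since $\Pi(r)=o(r)$, we can fix $r\in(0,u_*]$ with

$$P(r)\le p_*,\qquad r(1+\mu\tau/2)<c_1/2,\qquad C_h\Pi(r)\le\omega r/2.$$

We may assume that $\|q_n\|_\infty\le c_1/(2\tau)$, since otherwise (2.4) is immediate.

Suppose that $\phi\le r$ on $I$. Then $E_J\ge p_*$, so (5.3) gives $\dot q_J\ge p_*-k(p_*)q_J$ on $I$. At the start of $I$ we have $q_J\ge\dot\phi\ge-\mu r/2$. Thus $\phi$ increases over $I$ by at least $c_1-\mu r\tau/2-c_1/2>r$, a contradiction. Hence $J<n$, and there is a first time $t_1$ with $\phi(t_1)=r$. As $\dot\phi(t_1)\ge0$, at time $t_1$ we have

$$y_J\succeq a+r,\qquad y_i\succeq a\quad(i>J),\qquad\text{where } a=y_n(t_1). \tag{5.11}$$

Let $z$ solve (5.1) for the indices $J,\dots,n$ with $z_{J-1}\equiv0$, starting at rest from $z_J=r$ and $z_i=0$ for $i>J$. Its energy is at most $\Pi(r)$, so its gaps are always soft. Lemma 5.3(a) gives $z_J\succeq\dots\succeq z_n\succeq0$. In particular, its gap $J$ exerts no force.

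Therefore $S=\sum_{i\ge J}z_i$ satisfies $\frac d{dt}(\dot S+\omega S)=\sum\Delta_i$, with $\Delta$ computed along $z$. Lemma 5.5 gives $\dot S+\omega S\ge\omega r/2$, and so $S\ge r/2$. It follows that $z_J\ge B:=r/(2n)$ for all times. Lemma 5.4 with $\theta=1/2$ yields $z_n(2/\mu+B/\nu)\ge B/2$.

By (5.11), Lemma 5.2(b) applies to the functions $a+z_i(t-t_1)$, $i\ge J$, with the front value $\min(y_{J-1}(t),a+z_J(t-t_1))$. Thus $y_n(t_1+t)-y_n(t_1)\ge z_n(t)$. Since $\nu\le KB/\mu\le\mu B/2$, we conclude that

$$\|q_n\|_\infty\ge\frac{B/2}{2/\mu+B/\nu}\ge\frac\nu4\ge\frac1{4\bar kn}P\Big(\frac r{4n^2}\Big).$$

The proof is complete. ◁

**Proof of Theorem 2.2:** Choose $r\in(0,u_0)$ with $P(r)\le P(u_0)/3$, and put

$$c_0=\frac{rP(u_0)}{6(\mu+\bar k)}.$$

We show that **under (2.5) all gaps remain soft**. Consider an interval $[0,t]$ on which they are soft. If $D^*\le r$, then (5.7) gives $p_i\le P(r)$. Otherwise let $N=\lceil D^*/r\rceil\le2D^*/r$. By (5.7), $p_{i+N}\le P(r)$ whenever $i+N\le n$. Also $p_{n+1}=0$. So (5.6) gives

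$$p_i\le P(r)+(\mu+\bar k)\|d\|_\infty\min(N,n)\le\tfrac23P(u_0).$$

By continuity, no $u_i$ ever reaches $u_0$. Estimate (2.6) now follows from (5.4) and (5.7). Applying (5.6) to the string led by vehicle $i-1$ gives $\|q_i\|_\infty\le\|q_{i-1}\|_\infty$. ◁

**Proof of Theorem 2.3:** Part (a) rests on the following statement.

**Claim:** *In case (a), for every small $\eta>0$ there are $j\ge2$ and $t_0$, independent of $n$, with the following properties for all large $n$. The gaps $j+1,\dots,n$ are always soft, $y_j\le A+\eta$ for all $t$, and $y_j\ge A-\eta$ for $t\ge t_0$.*

Assume the Claim, and let $\eta$ be small in terms of $\theta$. Use Lemma 5.4 with $B=A-\eta$, and with $\theta A/B$ in place of $\theta$. Since $\nu\sim P(\theta A/n)/(\omega n)\to0$, we get

$$\omega\|q_n\|_\infty\ge\Big(1-\frac{\theta A}{A-\eta}-o(1)\Big)\frac{P(\theta A/n)}n.$$

Apply (5.7) to the string led by vehicle $j$, with $m=\lceil\theta n(A+\eta)/A\rceil$. This gives

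$$\|p_n\|_\infty\le\frac{P(A/(\theta n))}{n-j+1-m}.$$

In particular $k(p_n)\to\omega$ uniformly in time, so $\omega\|q_n\|_\infty\le(1+o(1))\|p_n\|_\infty$. Since $\eta$ is arbitrary, (2.7) follows. It remains to prove the Claim and part (b).

*Step 1: The Claim in case (ii).* All gaps are soft and $y_2\le A$, so we take $j=2$. For $\eta<\min(A/3,u_0)$ we prove the lower bound $A-3\eta$, which suffices.

The set $O=\{t:D(t)>A-\eta\}$ is open, periodic and non-empty. Choose a smooth periodic function $\beta\ge0$ with $\dot\beta=-1$ near the complement of $O$. For small $r>0$, put $p_*=P(r)$ and $\zeta=3p_*\beta/\mu$. Since $P'(0)=0$, we have $r+\zeta\le u_0$ and $p_*\le P(r+\zeta)\le2p_*$.

Choose $r'>0$ with $P(r')<p_*/2$, and $N\ge4$ with $(N-2)r'\ge A$. Let $r_3=r$, and choose $r_4,\dots,r_N\in[r',r]$ with $P(r_l)=p_*-(l-3)p_*/(2N)$. Given $t_1\ge0$, define

$$\nu=\frac{p_*}{2N\bar k},\quad h(t)=\nu(t-t_1)-\eta,\quad z_1=D,\quad z_2=h+\zeta,\quad z_i=h-\sum_{l=3}^ir_l\quad(3\le i\le N).$$

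For small $r$, inequality (5.5) holds for $2\le i<N$ as long as $h\le A-3\eta$:

- For $i\ge3$, the force is at least $p_*/(2N)=\bar k\nu$, and $\ddot z_i=0$.
- For $i=2$ and $t\notin O$, the force is at least $-2p_*$, while $\dot z_2\le-2p_*/\mu$ and $\ddot z_2=0$.
- For $i=2$ and $t\in O$, the force is at least $P(\eta)-2p_*$, while $\dot z_2$ and $\ddot z_2$ are bounded by $Cp_*$.

Moreover, $z_N\le0\le y_N$ during this time, and $z_i\preceq0\preceq y_i$ at $t_1$ for $i\ge2$. For $n\ge N$, Lemma 5.2(b) gives $y_2(t_1+(A-2\eta)/\nu)\ge A-3\eta$. As $t_1$ is arbitrary, the Claim follows.

*Step 2: Uniform decay of the energy.* From now on let $D(t)=A$ for $t\ge T_0$, with $A$ of either sign. Lemma 5.1, (5.10) and Lemma 5.5 give

$$H\le C,\qquad \int_{T_0}^\infty\big(|q|^2+|E|^2+|\Delta|_1\big)\le C,\qquad |y(t)|\le C\sqrt t. \tag{5.12}$$

For a large integer $R$, let $\bar y_1=A$ and $\bar y_i=A_+(1-(i-1)/R)_+$ for $i\ge2$. For $t\ge R$, convexity of $\Pi$ and summation by parts give

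$$\sum_i\Pi(u_i)\le R\,\Pi(A_+/R)-\sum_i E_i(y_i-\bar y_i)\le A_+P(A_+/R)+C\sqrt t\,|E|.$$

By (5.12), some $t\in[R,R^2]$ satisfies $t(|q|^2+|E|^2)\le C/\ln R$. Since $H$ is non-increasing after $T_0$, we conclude that

$$H(t)\to0\quad\text{as }t\to\infty,\text{ uniformly in }n. \tag{5.13}$$

The same then holds for $\max_i|q_i|$ and $\max_i(u_i)_+$.

*Step 3: The Claim in case (i).* Define $\Theta$ by $\Theta(A)=0$ and $\Theta'(x)=\min((x-A)_+,1)$. For $t\ge T_0$ we have $\Theta'(y_1)=0$, and hence

$$\frac d{dt}\sum_i\big(\Theta'(y_i)q_i+\omega\Theta(y_i)\big)\le|q|^2+|\Delta|_1+\sum_ip_i\big(\Theta'(y_i)-\Theta'(y_{i-1})\big).$$

The last sum is non-positive, because $p_i>0$ implies $y_{i-1}>y_i$. Using (5.12) and $(\Theta')^2\le2\Theta$, we obtain $\sum\Theta(y_i)\le C$. So there is $N$, independent of $n$ and $t\ge T_0$, such that at most $N$ of the $y_i$ exceed $A+\eta/2$.

By (5.13), there is $T_1\ge T_0$ after which all $|q_i|\le\eta$ and all $u_i\le\eta/(2N)$. For $t\ge T_1$ and $i\le n-N$ we then have $y_i\le A+\eta$, since otherwise $y_i,\dots,y_{i+N}$ would all exceed $A+\eta/2$.

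By Lemma 5.1, there is $j\ge2$ with $|q_j|,|y_j|\le\eta$ on $[0,T_1]$. For $n\ge j+N$, it follows that $|q_j|\le\eta$ and $y_j\le A+\eta$ at all times. If $\eta(A+\eta)\le c_0$, the string led by vehicle $j$ satisfies (2.5), so its gaps are always soft. Finally, (5.13) gives $y_j=A-u_2-\dots-u_j\ge A-\eta$ after a time independent of $n$.

*Step 4: Part (b).* Let $A\le0$. By (5.13), all gaps are soft after a time $T_1\ge T_0$ independent of $n$. From then on we can write $p_2=-a_2y_2$ and $p_i=a_i(y_{i-1}-y_i)$ for $i\ge3$, with $a_i\in[0,K]$. Thus $E=-\mathcal Ly$, where the matrix $\mathcal L$ has non-positive off-diagonal entries, non-negative column sums, and diagonal entries at most $2K$. With $b=\omega/2$ and $w=y+q/b$,

$$\dot y=-by+bw,\qquad \dot w=-bw+(bI-\mathcal L/b)y+\Delta/b.$$

The matrix $bI-\mathcal L/b$ has non-negative entries and column sums at most $b$. Hence $\frac d{dt}(|y|_1+|w|_1)\le|\Delta|_1/b$. By (5.12), and Lemma 5.1 on $[0,T_1]$, we get $|y(t)|_1\le C$ for all $t\ge0$.

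Lemma 5.1 also provides a fixed $j$ such that the gaps $j+1,\dots,n$ are soft on $[0,T_1]$, and thus always. Then $y_j\ge\dots\ge y_n\ge0$, so $y_{\lfloor n/2\rfloor}\le C/n$ at all times. Applying (5.7) to the string led by vehicle $\lfloor n/2\rfloor$, with $m=\lfloor n/4\rfloor$, gives (2.8). The proof is complete. ◁

**Proof of Theorem 3.1:** In both parts $P'>0$ on $(0,\ell)$.

*Step 1: Compressing the string.* For $e>0$, put $\nu(e)=e/k(e)\in(0,v^*)$. By (5.3), $\Gamma_E(e,\nu(e))>0$, and $\nu'=\Gamma_E/k>0$. The constant input $q_1=\nu(e)$ has the unique steady state

$$q_i=\nu(e),\qquad u_i=\bar u_i,\qquad P(\bar u_i)=(n+1-i)e. \tag{5.14}$$

We show that the string can be brought arbitrarily close to (5.14) with $0\le q_1\le\nu(e)$.

First apply $q_1=\nu(e_0)$, with $e_0<e$ so small that (2.5) holds and $ne_0\le P(u_0)$. The functions $y_i-\nu(e_0)t$ are non-increasing by (5.6), and bounded below by comparison with (5.9). Hence they converge. So do the $u_i$ and, by (5.1), the $q_i$. The limit is the steady state for $e_0$.

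Next, the linearization at any state (5.14) is

$$\ddot x+k\dot x+\Gamma_E\mathcal Lx=0,\qquad x^T\mathcal Lx=\sum_iP'(\bar u_i)(x_{i-1}-x_i)^2,\quad x_1=0.$$

Here $k$ and $\Gamma_E$ are positive scalars and $\mathcal L$ is symmetric positive definite. So the steady states for parameters in $[e_0,e]$ form a compact continuous family of exponentially stable equilibria of a $C^1$ system. Their basins contain balls of a common radius. Finitely many small increments of the input, each held long enough, accomplish the task. We then reset time to zero and write $\epsilon=\nu(e)$, assuming $e\le1$ and $2\epsilon\le v^*$.

*Step 2: A focusing wave.* Fix a smooth $\chi\ge0$ with integral 1 and compact support in $(\pi/3,2\pi/3)$. Let

$$W(x,\tau)=\int\chi(\vartheta)\cos\big(x\vartheta-2\tau\sin(\vartheta/2)\big)d\vartheta.$$

Then $W(0,0)=1$, $|W|\le1$ and $W_\tau(x,\tau)=W(x-\frac12,\tau)-W(x+\frac12,\tau)$. Parseval's identity gives $\sum_{i\in\mathbb Z}W(x+i,\tau)^2\le C$.

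Van der Corput's lemma [9, Chapter VIII] states that $|\int\chi\exp(\mathrm i\varphi)|\le C_\chi M^{-1/2}$ if $|\varphi''|\ge M$ on an interval containing the support of $\chi$. Hence $|W|\le C|\tau|^{-1/2}$.

Let $j$ be large, with $2j\le n$. For $-4j\le\tau\le0$, the derivative $x-\tau\cos(\vartheta/2)$ of the phase has modulus at least $j/4$ in each of these cases:

- $\tau=-4j$ and $x\ge-j$;
- $x\ge j-1$;
- $x=1-j$ and $|\tau|\le j/2$.

In these cases, three integrations by parts give $|W|\le Cj^{-3}$.

For $0\le\tau\le4j$, define $\psi_i(\tau)=W(i-j,\tau-4j)$ for $1\le i<2j$, and $\psi_i=0$ for $i\ge2j$. Put $\xi_i(\tau)=\int_0^\tau(\psi_{i-1}-\psi_i)$ for $i\ge2$. Then $\xi_i=W(i-j-\frac12,\tau-4j)+O(j^{-2})$ for $i\le2j$, and $\xi_i=0$ for $i>2j$. With $m(\tau)=C(1+4j-\tau)^{-1/2}$, we obtain

$$|\psi|+|\xi|\le C,\qquad|\psi_i|,|\xi_i|\le\min(2,m),\qquad|\psi_1|\le C_0j^{-1/2},$$

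$$|\psi(0)|\le Cj^{-2},\qquad\Big(\sum_{i\ge2}(\psi_i'-\xi_i+\xi_{i+1})^2\Big)^{1/2}\le Cj^{-3/2}. \tag{5.15}$$

Set $\Omega=\sqrt{P'(\bar u_2)}$, $a=\epsilon\sqrt j/C_0$, and

$$\hat q_i=\epsilon+a\psi_i(\Omega t),\qquad\hat u_i=\bar u_i+\frac a\Omega\xi_i(\Omega t).$$

Then $\dot{\hat u}_i=\hat q_{i-1}-\hat q_i$. The leader applies $q_1=\hat q_1\in[0,2\epsilon]$ until $t=4j/\Omega$, and $q_1=0$ afterwards.

*Step 3: The string follows the wave.* Assume that $P'\le\Omega^2$ on $(-\infty,\bar u_2]$, and that for some $\rho\ge0$

$$\big|\Omega^{-2}P'(\bar u_i+x)-1\big|\le\rho+\Omega|x|\qquad\text{for }2\le i\le2j,\ |x|\le4a/\Omega. \tag{5.16}$$

We claim that if $\Lambda:=j(\rho+\epsilon+\Omega^{-1})+j^{-1/2}$ is below a constant depending only on $\chi$ and $k$, then

$$\|q_j\|_\infty\ge a/2,\qquad\text{and hence}\qquad\gamma_{j,n}\ge\sqrt j/(4C_0). \tag{5.17}$$

We may assume $\rho+4a\le1/2$. Let $\hat p_i=P(\hat u_i)$, $\hat p_{n+1}=0$, $\hat E_i=\hat p_i-\hat p_{i+1}$, and define the relative energy

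$$Z=\tfrac12|q-\hat q|^2+\sum_i\big(\Pi(u_i)-\Pi(\hat u_i)-\hat p_i(u_i-\hat u_i)\big).$$

Consider times at which $Z\le a^2$. By (5.16) and convexity, $|u_i-\hat u_i|\le2a/\Omega$ for $i\le2j$, and $u_i\le\bar u_2+2a/\Omega$ for $i>2j$. Thus $P'\le2\Omega^2$ between $u_i$ and $\hat u_i$ for every $i$. It follows that

$$|p-\hat p|\le2\Omega a,\qquad\Omega^2\sum_{i\le2j}(u_i-\hat u_i)^2\le4a^2,\qquad\sum_i(E_i-e)^2\le C\Omega^2a^2. \tag{5.18}$$

We sum by parts, using $q_1=\hat q_1$ and $e=k(e)\epsilon$, and discard the term $-\sum k(E_i)(q_i-\hat q_i)^2$:

$$\dot Z\le\sum_i(q_i-\hat q_i)\Big(\big[\hat E_i-e-\dot{\hat q}_i\big]+\big[k(e)\epsilon-k(E_i)\hat q_i\big]\Big)+\sum_{i\le2j}\dot{\hat u}_i\big(p_i-\hat p_i-P'(\hat u_i)(u_i-\hat u_i)\big).$$

The three contributions are estimated with (5.15), (5.16) and (5.18).

- We have $\hat p_i=P(\bar u_i)+\Omega a\xi_i(1+O(\rho+am))$. So the first bracket has Euclidean norm at most $C\Omega a(\rho+am+j^{-3/2})$.
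- The second bracket is at most $Ca|\psi_i|+C|E_i-e|(\epsilon+am)$ in modulus. Its norm is at most $C\Omega a(\Omega^{-1}+\epsilon+am)$.
- The $i$-th term of the last sum is at most $C|\dot{\hat u}_i|\,\Omega^2|u_i-\hat u_i|\,(\rho+am+\Omega|u_i-\hat u_i|)$. Since $|\dot{\hat u}|\le Ca$ and $|\dot{\hat u}_i|\le2am$, the sum is at most $C\Omega a^2(\rho+am)$.

Therefore, with $\tau=\Omega t$,

$$\frac{dZ}{d\tau}\le Ca^2\big(\rho+\epsilon+\Omega^{-1}+am+j^{-3/2}\big).$$

We have $\int_0^{4j}am\,d\tau\le C\epsilon j$. By Step 1 and (5.15), we can arrange that $Z(0)\le a^2\Lambda$. For small $\Lambda$, a continuity argument gives $Z\le Ca^2\Lambda\le a^2/8$ up to $\tau=4j$. At that time $\hat q_j=\epsilon+a$ and $|q_j-\hat q_j|\le a/2$, which proves (5.17).

*Step 4: Choice of the parameters.* For (a), fix a large $j$. Since $P'$ is unbounded, there is a first point $u^\sharp$ with $P'(u^\sharp)=j^4$. Take $e=P(u^\sharp)/(n-1)$, so that $\bar u_2=u^\sharp$ and $\Omega=j^2$. As $n\to\infty$, we have $\epsilon=O(1/n)$, $a\to0$ and $\bar u_i\to u^\sharp$ for $i\le2j$. So (5.16) holds with $\rho\to0$, and $\Lambda\to j^{-1}+j^{-1/2}$. Now (5.17) proves (a).

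For (b), write $\sigma=\ell-u$. On $(0,\ell)$,

$$P=\ell^3\sigma^{-2}-3\ell+2\sigma,\qquad P'=2\ell^3\sigma^{-3}-2,\qquad P''=6\ell^3\sigma^{-4}>0.$$

Take $\epsilon=n^{-3/7}$ and $j=\lfloor\beta n^{3/7}\rfloor$, with $\beta\in(0,1)$ fixed. Then $e\sim\omega\epsilon$, and for $i\le2j$

$$\ell-\bar u_i\asymp n^{-2/7},\qquad\Omega\asymp n^{3/7},\qquad\bar u_2-\bar u_i=O(n^{-6/7}),\qquad a/\Omega=O(n^{-9/14}).$$

On the relevant range $P''/\Omega^2=O(n^{2/7})=o(\Omega)$. So (5.16) holds with $\rho=O(n^{-4/7})$, and $\Lambda\le C\beta+o(1)$ with $C$ independent of $\beta$. For small $\beta$, (5.17) gives $\|q_j\|_\infty\ge cn^{-3/14}$. The proof is complete. ◁

## 6. Conclusions

Under condition (2.2) and for the initial state considered, no finite string of inviscid cruise-controlled vehicles completely absorbs a lag of its leader. For the disturbances of Theorem 2.3, the attenuation is governed by the potential near the interaction distance. The amplification in Theorem 3.1 comes from the potential near the collision distance.

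Two questions are not settled here:

- Does (2.7) hold for zero-mean periodic disturbances without the smallness condition? For these we have only the lower bound (2.4).
- Is the square root in Theorem 3.1(b) the true worst case? We have excluded a linear gain that is uniform in $n$, but not a nonlinear one.
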